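# Optimal Deadline Scheduling with Commitment on Two Processors, and on Any Number under Large Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online scheduler with commitment must accept or decline each job on arrival, and is penalized for accepted work that it does not finish. Chen, Tong and He obtained the optimal deterministic competitive ratio $3-2\sqrt2$ for one processor and left the multi-processor problem open. We study $m$ identical processors, with values equal to processing times and a penalty $\rho>0$ per unit of unfinished work. We prove that no deterministic scheduler has a ratio above $1/c_m$, where $c_m>1$ solves $(1+\frac{c-1}{m+1})^{m+1}=(1+\rho)c$. We give a scheduler that attains this bound for arbitrary jobs when $m=2$ and $\rho\ge1$, and for every $m$ when $\rho\ge2^{m-1}$. At the original penalty $\rho=1$, the optimal deterministic ratio is thus exactly $1/4$ on two processors. For every even $m$, we show that it lies between $1/4$ and $0.374$.

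## I. Introduction

A server that receives more jobs than it can finish on time has to choose among them. Classical deadline scheduling lets it postpone this choice. Under a commitment requirement, each customer is answered at once. An accepted job may still be abandoned, but the server then forfeits its value and compensates the customer for the missing work.

Chen, Tong and He [1] formulated this problem for the charging of electric vehicles and treated a single processor, which corresponds to a single charger. A garage normally has several chargers, and [1] names multi-processor scheduling as future work. This paper asks how far additional processors can improve the guarantee, when the offline scheduler receives them too.

Several processors allow the scheduler to hold commitments of different sizes and to break only the cheapest. They also create two difficulties. First, a job that is almost finished is expensive to abandon, yet it earns nothing from the time that follows. Second, a job with laxity may fit on a lightly loaded processor while earning much less than the length of its window. An optimal scheduler must keep a reserve against both situations without losing any of its ratio on other inputs.

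### A. Related Work

Without commitment, and with values equal to processing times, the optimal deterministic ratio on one processor is $1/4$ [2], [3]. For two processors, Baruah et al. [2] proved an upper bound of $1/2$ and attained it for jobs without laxity.

Thibault and Laforest [4] and Fung [5] gave multi-processor algorithms with immediate notification, where a failed job costs $\rho$ times its whole value. The better guarantee, as reported in [1], is $(2\rho+3+2\sqrt{\rho^2+3\rho+2})^{-1}$. It is about $0.101$ at $\rho=1$ and does not improve with $m$. Commitments that can never be broken are studied in [6], [7] under a slack assumption. Sorting processors by load and placing jobs by best fit, as we do, appears in that work.

Our problem is also related to selling with buyback [8], [9], where accepted bids can be cancelled for a proportional fee. The optimal deterministic ratio for one item is $1/c_1=(1+2\rho+2\sqrt{\rho(1+\rho)})^{-1}$. Ashwinkumar and Kleinberg [10] found the optimal randomized ratio, which equals $\lim_m1/c_m$. Ekbatani, Feng and Niazadeh [11] obtained that ratio for a divisible resource by a primal-dual method. Buyback models have no execution over time, so neither difficulty above occurs in them.

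We borrow several ideas from this literature. Our adversary uses the slowly increasing input of [10] and its weighting of a size $x$ by $1/x$. Our basic potential is a discrete form of the exponential weighting in [11], which goes back to [12]. An equation similar to the one defining $c_m$ appears in [13] for submodular maximization. Our bound on the offline value is related to the granted-value argument of [1], [3]. The new elements are the upper bound for each finite $m\geq 2$ and the reserve inequalities that match it in the presence of release times and laxity.

### B. Summary of Results

We prove the upper bound $1/c_m$ for all deterministic schedulers. Its values at $\rho=1$ are as follows.

| $m$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $1/c_m$ | 0.1716 | 0.25 | 0.2848 | 0.3043 | 0.3734 |

We then give an algorithm, PDS (Prepaid Deadline Scheduling), that matches the bound on two processors for all $\rho\ge1$. At $\rho=1$, the second processor raises the optimal ratio from $3-2\sqrt2$ to exactly $1/4$. Comparison with [2] shows that, for jobs without laxity, commitment halves the optimal two-processor ratio.

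PDS also matches the bound for every $m$ when $\rho\ge2^{m-1}$. For fixed $m$ and $\rho\to\infty$ we have $c_m\sim(m+1)((m+1)\rho)^{1/m}$. Hence the optimal ratio has order $\rho^{-1/m}$, whereas the guarantee of [5] has order $\rho^{-1}$. For $m\ge3$ and $\rho<2^{m-1}$, we do not determine the exact ratio on general instances.

## II. Problem Formulation

There are $m$ identical unit-speed processors. A job $T=(r,p,d)$ has release time $r$, deadline $d$, and processing time $p>0$, which is also its value. Its *window length* is $w=d-r\ge p$ and its *laxity* is $\ell=w-p$. The job is *tight* if $\ell=0$. Preemption and migration are free, but a job uses at most one processor at a time.

An instance $I$ is a finite sequence of jobs in order of release. The online scheduler sees a job at its release and must accept or decline it before the next job is shown, even if their release times coincide. A declined job yields nothing. An accepted job yields $p$ if it is finished by its deadline, and $-\rho s$ if $s>0$ units remain. The model of [1] is $m=\rho=1$.

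Let $S(I)$ be the profit of an online scheduler $S$. Let $S^*(I)$ be the optimal offline profit on the same $m$ processors. All online schedulers in this paper are deterministic.

**Definition 1.** A scheduler $S$ has *competitive ratio* $\alpha$ on a set of instances if $S(I)\ge\alpha S^*(I)$ for every $I$ in the set. Unless stated otherwise, the set contains all instances.

For an integer $g\ge1$, consider
$$\phi_g(x)=x^{g+1}-(1+\rho)\big((g+1)x-g\big).$$
On $[1,\infty)$ this function is convex, starts at $-\rho$, and tends to infinity. It therefore has a unique root $q_g>1$. Put $c_g=(g+1)q_g-g$, which agrees with the definition in the abstract. For $g=2$ and $\rho=1$, we get $q_2=2$ and $c_2=4$.

## III. Optimal Multi-Processor Scheduling with Commitment

We consider two conditions on an integer $g$ and the penalty:

- **(A)** $g=2$ and $\rho\ge1$;
- **(B)** $\rho\ge2^{g-1}$.

**Theorem 1.** *On $m$ processors the following hold.*

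1. *If $g\le m$ satisfies (A) or (B), then PDS has competitive ratio $\frac{g\lfloor m/g\rfloor}{m\,c_g}$ and uses no migration. In particular, it attains $1/c_m$ if $m=2$ and $\rho\ge1$, or if $\rho\ge2^{m-1}$.*
2. *For every $m$ and every $\rho\ge1$, PDS attains $1/c_m$ on instances of tight jobs with a common release time.*
3. *For every $m$ and every $\rho>0$, no deterministic scheduler has a competitive ratio above $1/c_m$. This holds even for tight jobs, with release times either all equal or all distinct.*

At $\rho=1$, part 1 gives the ratio $1/4$ for every even $m$. Part 2 shows that simultaneous tight jobs cannot yield a stronger upper bound when $\rho\ge1$.

In this section we assume $\rho\ge1$, fix $g$, and write
$$q=q_g,\qquad c=c_g,\qquad a=g(q-1)=c-q,\qquad \gamma=\frac{\rho}{1+\rho}.$$
Thus $q^{g+1}=(1+\rho)c$.

### A. PDS Scheduling Algorithm

PDS uses its earnings to pay in advance for the time of the offline processors. It declines a job exactly when the whole window of that job has been paid for.

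The processors are divided into $\lfloor m/g\rfloor$ groups of size $g$, and any remainder is unused. Each group has a *balance* $M$, which falls at rate $g$ while positive.

Each processor $i$ executes a queue of planned work in order, without idling. Let $L_i$ be the remaining length of this queue. The processor also has an *exposure* $v_i$, which falls at rate $\gamma$ while positive. We will charge $(1+\rho)v_i$ for abandoning its queue. All these quantities start at zero. Within a group, processors are always indexed so that $v_1\ge\dots\ge v_g$.

There are two versions of the placement rule, one for each condition.

- **Rule A.** A job *fits* on $i$ if $L_i\le\ell$. Whenever a queue becomes empty, its exposure is reset to zero.
- **Rule B.** A job *fits* on $i$ if $v_i\le\ell$. There are no resets.

---

**PDS procedure**, on the release of a job with parameters $p,w,\ell$:

1. Choose a group with the least balance $M$, and set $Z=M/g$.
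2. If $w\le Z$, decline the job and stop. Otherwise accept it.
3. If the job fits on some processor of the group, **append**. Take the least index $j$ on which it fits, and add the job to the end of that queue. Set the *credit* to $p$, and increase $v_j$ by $p$.
4. Otherwise, **replace**. Discard all but the first $\ell$ units of the queue of processor $g$, and add the job to its end. Set the credit to $w-(1+\rho)v_g$, and then set $v_g=w$.
5. Set the *fee* to $\min\{p,w-Z\}$, and add $c\cdot\text{credit}-\text{fee}$ to $M$.

---

Lemma 2 shows that $L_i\le v_i$. Hence every accepted job is planned to start within $\ell$ of its release. Planned work is never postponed, so all executed work meets its deadline.

### B. Analyzing the Structure of PDS

Define
$$\theta_k=g(1-q^{k-g}),\qquad P_k=\sum_{i=1}^kq^iv_i\qquad(1\le k\le g).$$
By the rearrangement inequality, assigning the weights $q,\dots,q^k$ to $v_1,\dots,v_k$ in any order gives at least $P_k$. A prime will denote a value just after an admission.

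**Lemma 1.** *We have $a\ge1$. Under (A) or (B), we also have $q\ge2$ and $g-1\le\theta_1\le a-1$. In particular, $q+\theta_1\le c-1$ under either condition.*

*Proof.* If $x\ge1$ and $\phi_g(x)\le0$, then $q\ge x$. Since $(1+1/g)^{g+1}\le4\le2(2+1/g)$, we get $q\ge1+1/g$ and so $a\ge1$.

Under (A), $\phi_2(2)\le0$. Thus $q\ge2$, $a\ge2$, and $\theta_1=a/q\le a-1$.

Under (B), we use
$$(2+1/g)^{g+1}\le(1+2^{g-1})(g+3+1/g).$$
For $g=1,2,3,4$, the left side is at most $9,16,30,58$ and the right side is at least $10,16,31,65$. For $g\ge5$, the left side is at most $1.1\sqrt e\,2^{g+1}<2^{g+2}$, and the right side exceeds $2^{g+2}$. Hence $q\ge2+1/g$ and $a-1\ge g\ge\theta_1$.

In both cases, $\theta_1\ge g-g2^{1-g}\ge g-1$. ∎

The next lemma shows that the credits are actually earned.

**Lemma 2.** *At all times $L_i\le v_i$. The final profit of PDS is at least the sum of all credits.*

*Proof.* Fix a processor, and let $C$ be its total credit so far. Let $N$ be the profit from its accepted jobs if the current queue is executed to the end. Let $H$ be that profit if no further work is done. We show that
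$$L\le v,\qquad C\le N,\qquad C-(1+\rho)v\le H.$$

Between admissions, $C$ and $N$ are constant. While the processor is busy, $L$ falls at rate $1$, $v$ falls at rate $\gamma$, and $H$ rises at rate at least $\rho$. While it is idle, $L=0$ and $H=N$, so the inequalities hold for any $v\ge0$.

Every admission lowers $H$ by $\rho p$. An append raises each of $L,v,C,N$ by $p$, which preserves the inequalities.

In a replacement, $\ell<v$ under either rule. We have $L'\le w=v'$, and $C-(1+\rho)v$ falls by $\rho w\ge\rho p$. It remains to check $C'\le N'$. If $L\le\ell$, nothing is discarded and
$$N'=N+w-\ell\ge C+w-(1+\rho)v=C'.$$
If $L>\ell$, then $\ell$ units of old work are kept and
$$N'\ge H+\rho\ell+p\ge H+w\ge C'.$$

After the last admission, $N$ is the final profit of the processor. ∎

We next record the effect of one admission on the balance.

**Lemma 3.** *After an append,*
$$M'\ge M+(c-1)p,\tag{1}$$
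$$M'\ge qM+qp-a\ell.\tag{2}$$
*If $M\ge P_g$ before a replacement, then $M'\ge P_g'$ and $M'\ge M$. If in addition (A) or (B) holds, then*
$$M'\ge(q+\theta_1)w+\sum_{i=1}^{g-1}q^{1-i}v_i.\tag{3}$$

*Proof.* The fee is at most $p$, which gives (1). It is also at most $w-Z$. Since $c=q+a$ and $aZ=(q-1)M$, an append satisfies
$$M'\ge qM+qp-a\ell+(a-1)(w-Z).$$
This gives (2). In the same way, a replacement satisfies
$$M'\ge qM+qw-q^{g+1}v_g+(a-1)(w-Z).\tag{4}$$

Suppose $M\ge P_g$. Then (4) gives $M'\ge qw+q\sum_{i<g}q^iv_i\ge P_g'$. Also $(q-1)M\ge(q^{g+1}-q)v_g$ and $w>M/g\ge v_g$, so (4) gives $M'\ge M$.

For (3), put $\kappa=q-\theta_1/g=q-1+q^{1-g}\ge1$. From (4) and $a-1\ge\theta_1$,
$$M'\ge(q+\theta_1)w+\kappa P_g-q^{g+1}v_g.$$
Consider the linear form $\kappa P_g-q^{g+1}v_g-\sum_{i<g}q^{1-i}v_i$. Its coefficients on $v_1,\dots,v_{g-1}$ are nonnegative. All its coefficients sum to zero, because
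$$\kappa\sum_{i=1}^gq^i=q^{g+1}+\sum_{i=1}^{g-1}q^{1-i}.$$
Since $v_i\ge v_g$, the form is nonnegative. ∎

The inequality $M\ge P_g$ alone need not survive an append or the passage of time. On two processors, one further type of reserve handles both.

**Lemma 4.** *Under (A) and Rule A, every group satisfies at all times*
$$M\ge qv_1+q^2v_2,\tag{5}$$
$$M\ge qv_i+\theta_1L_i+v_{3-i}\qquad(i=1,2).\tag{6}$$

*Proof.* Both inequalities hold initially. Recall that $\theta_1=a/q\ge1$.

*Passage of time.* The balance falls at rate at most $2$. While $i$ is busy, the right side of (6) falls at rate at least $q\gamma+\theta_1\ge2$. While both processors are busy, the right side of (5) falls at rate $(q+q^2)\gamma\ge2$. Resets only lower the right sides. If exactly one processor is busy, its inequality (6) implies the other two inequalities. If neither is busy, all right sides vanish.

*Append.* The right sides of (6) rise by at most $(q+\theta_1)p\le(c-1)p$, which (1) covers. If $j=1$, the right side of (5) rises by $qp$, which (1) also covers. If $j=2$, then $\ell<L_1$. By (2) and (6),
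$$M'\ge q^2v_1+aL_1+qv_2+qp-a\ell\ge q(v_2+p)+q^2v_1\ge P_2'.$$

*Replacement.* Lemma 3 gives (5). Since $w>M/2\ge v_1\ge L_1$, both new right sides of (6) are at most $(q+\theta_1)w+v_1$. Now apply (3). ∎

For a larger group we keep a reserve for each possible position of the laxity among the exposures. Define
$$R_k=\sum_{i=k+1}^gq^{k+1-i}v_i,\qquad F_k=P_k+\theta_kv_k+R_k\qquad(1\le k\le g).$$
Note that $F_g=P_g$.

**Lemma 5.** *Under (B) and Rule B, every group satisfies $M\ge F_k$ for all $k$ at all times.*

*Proof.* Let $W_k=\sum_{i=k+1}^gq^i$. Then $\theta_k=aW_k/q^{g+1}$, and the coefficients of $R_k$ sum to $q^{-g}W_k$. For $2\le k\le g$, put
$$\mu_k=\frac{q^{g+1}}{W_{k-1}},\qquad \nu_k=\frac{W_k}{W_{k-1}}.$$
These satisfy
$$\mu_k+\nu_k=q,\qquad \mu_k\theta_{k-1}=a,\qquad \nu_k\theta_{k-1}=\theta_k.\tag{7}$$
Moreover $0\le\nu_k<1$, so $\mu_k\ge1$. The claim holds initially, and we check each kind of change.

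*Passage of time.* While $v_k>0$, the quantity $F_k$ falls at rate at least
$$\gamma\Big(\sum_{i\le k}q^i+\theta_k\Big)\ge\gamma(q+\theta_1)\ge\gamma(g+1)\ge g.$$
The first step uses $\theta_1-\theta_k\le W_1-W_k$, and the last uses $\rho\ge2^{g-1}\ge g$. If $v_k=0$, then either all exposures vanish, or $F_k\le F_h$ for the last index $h$ with $v_h>0$.

*Replacement.* We have $w>M/g\ge F_1/g\ge v_1$. The new sorted exposures are therefore $w,v_1,\dots,v_{g-1}$. For $k=1$, the claim is (3). For $k\ge2$, by (4) it suffices to show
$$qM\ge qP_{k-1}+\theta_kv_{k-1}+\sum_{i=k}^{g-1}q^{k-i}v_i+q^{g+1}v_g.\tag{8}$$
We know that $qM\ge\nu_kF_{k-1}+\mu_kF_g$. By (7), the latter expression minus the right side of (8) equals
$$\nu_kR_{k-1}+\mu_k\sum_{i=k}^gq^iv_i-\sum_{i=k}^{g-1}q^{k-i}v_i-q^{g+1}v_g.$$
The coefficients of $v_k,\dots,v_{g-1}$ here are nonnegative. All the coefficients sum to
$$\nu_kq^{-g}W_{k-1}+\mu_kW_{k-1}-q^{-g}W_k-q^{g+1}=0.$$
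Since $v_i\ge v_g$, inequality (8) follows.

*Append on processor $j$.* The sorted exposures rise by nonnegative amounts totalling $p$. Let $h\le j$ be the new position of $v_j+p$. There are three cases.

**Case 1: $k=1$, or $j=1$, or $k<h$.** Every sorted entry that changes has coefficient at most $q+\theta_1\le c-1$ in $F_k$. Thus (1) suffices.

**Case 2: $\max\{2,h\}\le k\le j$.** The $k$ largest new exposures are $v_j+p$ and $v_1,\dots,v_{k-1}$. Hence
$$P_k'\le q(v_j+p)+qP_{k-1},\qquad v_k'\le v_{k-1}.$$
The sum $qv_j+R_k'$ assigns the weights $q,1,q^{-1},\dots$ to $v_k,\dots,v_g$ in some order. By rearrangement, it is at most $qR_{k-1}$. Since $q\theta_{k-1}=\theta_k+a$,
$$F_k'\le qp+qF_{k-1}-av_{k-1}.$$
By the choice of $j$, we have $v_{k-1}>\ell$. Now (2) gives $F_k'\le M'$.

**Case 3: $2\le j<k$.** Write $F_k=P_j+E$. The form $E$ involves only $v_{j+1},\dots,v_g$, which do not change. Therefore
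$$F_k'\le q(v_j+p)+qP_{j-1}+E.$$
On the other hand, (7) gives
$$qM\ge\mu_jF_{j-1}+\nu_jF_k=qP_{j-1}+av_{j-1}+\mu_j(v_j+R_j/q)+\nu_j(q^jv_j+E).$$
By (2) and $v_{j-1}>\ell$, it is enough to prove
$$(1-\nu_j)E\le\nu_j(q^j-1)v_j+\mu_jR_j/q.$$
Since $1-\nu_j=q^j/W_{j-1}$, this is equivalent to
$$E\le(1-q^{-j})W_jv_j+q^{g-j}R_j.$$
We have $R_j\ge q^{-g}W_jv_g$. Also $q^{-j}W_j\le q^g/2$, because $q\ge2$ and $j\ge2$. It thus suffices to show
$$E\le W_jv_j-\tfrac12q^g(v_j-v_g).\tag{9}$$

If $k=g$, then $E=\sum_{i>j}q^iv_i\le W_jv_j-q^g(v_j-v_g)$, which gives (9). If $k<g$, the coefficients of $E$ are nonnegative and sum to
$$W_j-W_k+\theta_k+q^{-g}W_k=W_j-\gamma W_k\le W_j-\tfrac12q^g.$$
Here we used $a+q=q^{g+1}/(1+\rho)$. Each variable of $E$ is at most $v_j$, so (9) holds again. ∎

### C. Upper Bounding the Optimal Offline Value

**Lemma 6.** *Suppose the chosen group satisfies $M\ge P_g$ just before every admission. Put $\bar m=g\lfloor m/g\rfloor$, and let $C$ be the sum of all credits. Then*
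$$S^*(I)\le\frac{m}{\bar m}\,c\,C.$$

*Proof.* Let $U$ be the set of times at which all balances are positive, and let $\Phi$ be the sum of all fees. The balances receive $cC-\Phi$ in total, and during $U$ they fall at combined rate $\bar m$. Hence
$$\bar m|U|\le cC-\Phi.$$

Consider a job released at time $r$, with $Z$ computed as in step 1. Every balance is then at least $gZ$, and by Lemma 3 no admission lowers a balance. So $[r,r+Z)\subseteq U$.

It follows that any schedule performs at most $\min\{p,\max\{w-Z,0\}\}$ units of this job outside $U$. This amount is zero if PDS declines the job, and equals the fee otherwise. Inside $U$, at most $m|U|$ work is possible. Profit never exceeds the work performed, so
$$S^*(I)\le m|U|+\Phi\le\frac m{\bar m}\big(\bar m|U|+\Phi\big)\le\frac m{\bar m}\,cC.\qquad∎$$

### D. Proving Parts 1 and 2 of Theorem 1

For part 1, use Rule A if (A) holds and Rule B otherwise. Lemma 4 or Lemma 5 supplies the hypothesis of Lemma 6. By Lemma 2, the profit of PDS is at least $C\ge\bar mS^*(I)/(mc_g)$.

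For part 2, take $g=m$ and use Rule B. No time passes between admissions. A tight job is appended only to a processor of exposure zero. This has the same effect on the balance and the sorted exposures as a replacement with $v_g=0$. Hence Lemma 3 preserves $M\ge P_g$ through all admissions, and Lemmas 2 and 6 apply as before. ∎

## IV. Upper Bound on Competitive Ratio

We now prove part 3. Let $\rho>0$, $q=q_m$ and $c=c_m$. Suppose that a deterministic scheduler has ratio $\alpha>1/c$. Choose $\eta>0$ so small that
$$\beta:=\frac{\alpha}{1+\eta}-(1+\rho)\eta>\frac1c.$$

The adversary presents batches $b=0,1,2,\dots$, where batch $b$ consists of $m$ tight jobs of length $(1+\eta)^b$. The release times form any fixed nondecreasing sequence in $[0,\eta]$. The scheduler must meet its guarantee on every finite prefix. The offline value is unbounded, so infinitely many jobs are accepted. Let their lengths be $1\le x_1\le x_2\le\cdots$.

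For $n\ge m$, define
$$N_n=\sum_{i=n-m+1}^nx_i-\rho\sum_{i=1}^{n-m}x_i.$$
Stop the input just before the $(n+1)$st accepted job is shown. The $i$th accepted job can run only within $[0,x_i+\eta]$, and at most $m$ jobs run at once. The total work $W$ is therefore at most $m\eta+\sum_{i=n-m+1}^nx_i$. The online profit is at most
$$W-\rho\Big(\sum_{i\le n}x_i-W\Big)\le N_n+(1+\rho)m\eta.$$

Since $n\ge m$, this prefix contains a full batch of jobs of length $x_{n+1}/(1+\eta)$. The offline scheduler can complete that batch. The guarantee and $x_{n+1}\ge1$ now give
$$N_n\ge\beta m\,x_{n+1}\qquad(n\ge m).\tag{10}$$

We show that no positive nondecreasing sequence satisfies (10). Put $y_n=N_n/x_n$, which is positive by (10). From $N_{n+1}=N_n+x_{n+1}-(1+\rho)x_{n+1-m}$ we obtain
$$
\begin{aligned}
y_{n+1}-y_n&=1-(1+\rho)\frac{x_{n+1-m}}{x_{n+1}}-\frac{N_n}{x_{n+1}}\Big(\frac{x_{n+1}}{x_n}-1\Big)\\
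&\le1-(1+\rho)\frac{x_{n+1-m}}{x_{n+1}}-\beta m\Big(\frac{x_{n+1}}{x_n}-1\Big).
\end{aligned}\tag{11}
$$

We average (11) over $n=m,\dots,m+K-1$. Let $G_K=(x_{m+K}/x_m)^{1/K}\ge1$. Over this range, the ratios $x_{n+1}/x_n$ have product $G_K^K$, and
$$\prod_n\frac{x_{n+1-m}}{x_{n+1}}=\frac{x_1\cdots x_m}{x_{K+1}\cdots x_{K+m}}\ge\Big(\frac{x_1}{x_m}\Big)^mG_K^{-mK}.$$
Applying the arithmetic–geometric mean inequality to both averages, and using $y_{m+K}>0$, yields
$$\beta m(G_K-1)\le1-(1+\rho)\Big(\frac{x_1}{x_m}\Big)^{m/K}G_K^{-m}+\frac{y_m}{K}.$$
In particular, the sequence $G_K$ is bounded. Any limit point $G\ge1$ satisfies
$$\beta m(G-1)\le1-(1+\rho)G^{-m}.\tag{12}$$

The right side of (12) is concave in $G$. Since $q^{m+1}=(1+\rho)c$, its value at $G=q$ is $1-q/c=m(q-1)/c$, and its slope there is $m/c$. It is therefore at most $m(G-1)/c$ for all $G\ge1$.

As $\beta>1/c$, inequality (12) forces $G=1$. But then (12) reads $0\le-\rho$, a contradiction. This completes the proof of Theorem 1. ∎

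## V. Conclusion

No deterministic scheduler with commitment has a competitive ratio above $1/c_m$ on $m$ processors. This bound is exact for two processors when $\rho\ge1$, and for every $m$ when $\rho\ge2^{m-1}$. In these cases migration does not improve the optimal ratio. At the penalty used in [1], the optimal ratio on two processors is $1/4$.

For $\rho=1$ and general $m$, the defining equation gives $2c_m<e^{c_m-1}$, so $1/c_m<0.374$. PDS is therefore within a factor $3/2$ of the best deterministic ratio for every even $m$. Whether $1/c_m$ is attainable on all instances for $m\ge3$ at $\rho=1$ remains open. Some lower limit on the penalty is needed in general: $c_2\to1$ as $\rho\to0$, while the two-processor bound $1/2$ of [2] holds even without a penalty.
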